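# $k$ BINS VERSUS $n^{1-1/k}$: CONDITIONALLY TIGHT BOUNDS FOR BIN PACKING WITH A COLOR CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the bin packing problem with a color constraint, each of $n$ items is a set of colors, and the items in one bin may have at most $b$ colors altogether. We ask how many bins a polynomial time algorithm needs when the optimum is a constant $k\ge 2$. We give a deterministic heuristic that uses at most $(k+4)n^{1-1/k}$ bins. We then prove that no polynomial time algorithm can guarantee $n^{1-1/k}/\log^C n$ bins, for a constant $C$, under either of two assumptions. The first is that, for some $\gamma>0$, 3SAT with $\nu$ clauses has no randomized $2^{O(\nu^{1/2+\gamma})}$ time algorithm. The second is the Strongish Planted Clique Hypothesis. In particular, the threshold for instances that fit into two bins is $\sqrt n$, up to a polylogarithmic factor. The hard instances are regular and have quasi-polynomially many colors. Under the same assumptions, neither the optimum nor the column generation bound of a general instance can be approximated within $n/\log^{C+3}n$.

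**Keywords:** Bin Packing, Color Constraint, Approximation Threshold, Column Generation, Regular Instances.

**MSC:** 90C27, 68Q17, 68W25.

## 1. INTRODUCTION

In classical bin packing, the load of a bin is the sum of the sizes of its items. In the bin packing problem with a color constraint (BPC), items are sets of colors and the load is the size of their union. The model appears in package printing [14], in job grouping for flexible machines [4], in the placement of virtual machines that share memory pages [16], and in pagination [8].

Kochetov and Kondakov [11] designed a column generation matheuristic for the BPC problem. By a reduction from the hitting set problem, they excluded the ratio $(1-\varepsilon)\ln b$ unless $P=NP$. Their method solved random instances with up to 250 items to optimality. They asked for difficult instances and proposed to look among regular ones, in which all items have equally many colors and all colors have equally many items.

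Earlier, Crama and van de Klundert [4] showed that the usual job grouping heuristics are poor in the worst case, and obtained negative results from set covering and clique problems. Constant ratios are known when the sharing has a tree structure [6, 16]. Filling one bin with as many items as possible generalizes the densest subgraph problem. For that problem there are strong conditional lower bounds by Braverman, Ko, Rubinstein and Weinstein [3], Manurangsi [12], and Manurangsi, Rubinstein and Schramm [13]. They concern the content of one bin and do not supply a packing of all items into a few bins. The hitting set instances of [11] are polynomially solvable when their optimum is constant. We know of no earlier lower bound that grows with $n$ for instances with a constant optimum.

In this paper we determine the approximability of the BPC problem for every constant optimum $k\geq 2$, conditionally and up to a polylogarithmic factor. A combinatorial heuristic finds $O(n^{1-1/k})$ bins. Suppose that 3SAT requires randomized time $2^{\nu^{1/2+\Omega(1)}}$, or that the Strongish Planted Clique Hypothesis holds. Then no polynomial time algorithm improves the exponent, even on regular instances with quasi-polynomially many colors. Thus an instance may fit into two bins while it is intractable to find a single bin with substantially more than $\sqrt n$ items.

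The heuristic adapts Wigderson's recursion for graph coloring [17]. For graph coloring, that recursion was later beaten by semidefinite programming [9]. For the BPC problem, under our assumptions, its exponent is final.

The lower bound starts from the difficulty of telling a clique from a subgraph of density $1-\varepsilon$ [3] and has three steps. First, we shrink the clique to polylogarithmic size by sampling. Second, we show that in the negative case even much larger vertex sets contain few cliques of a suitable order. Third, we turn these cliques into colors, using $k$ independent random incidences between vertices and items. The first step uses the minimax proof of the dense model theorem [7, 15] and sparse approximation as in [2]. The second is the counting method of Kleitman and Winston [10]. The soundness of the third is a disperser argument, as in [18]. A gap between a clique and local sparsity was also used in [13], where it comes from a random graph.

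Section 2 gives the notation and the hypotheses, and Section 3 states the results. The heuristic is analyzed in Section 4. Section 5 contains two lemmas on graphs, Section 6 constructs the regular instances, and Section 7 completes the proofs. Open questions are listed in Section 8.

## 2. MATHEMATICAL MODEL

We follow the notation of [11]:

- $I=\{1,\dots,n\}$ is the set of items;
- $J=\{1,\dots,m\}$ is the set of colors;
- $K_i\subseteq J$ is the set of colors of item $i$;
- $b$ is the bin capacity, and $|K_i|\le b$ for all $i$.

A set $S\subseteq I$ is *feasible* if $|\bigcup_{i\in S}K_i|\le b$, that is, if at least $m-b$ colors are absent from it. Let $P$ be the family of feasible sets, and let $\mathrm{OPT}$ be the least number of feasible sets that cover $I$. Column generation computes the bound

$$\mathrm{LP}=\min\Big\{\sum_{S\in P}y_S\ :\ \sum_{S\ni i}y_S\ge 1,\ i\in I,\ \ y\ge 0\Big\}.$$

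Let $\mathrm{MAX}$ be the largest size of a feasible set. Computing it is the pricing problem with equal prices. Clearly,

$$n/\mathrm{MAX}\le \mathrm{LP}\le \mathrm{OPT}.\tag{1}$$

An instance is *regular* if all sets $K_i$ have the same size and all colors belong to the same number of items.

Polynomial time means polynomial in $n$ and $m$. Randomized algorithms may err with probability $1/3$. The symbol $\log$ denotes the binary logarithm. We use three hypotheses.

**(H1)** For some $\gamma>0$, no randomized algorithm solves 3SAT with $\nu$ clauses in time $2^{O(\nu^{1/2+\gamma})}$.

**(H2)** For every $\gamma>0$, no randomized algorithm solves 3SAT with $\nu$ clauses in time $2^{O(\nu^{1-\gamma})}$.

**(H3)** For some $\alpha\in(0,1/2)$, no randomized $N^{o(\log N)}$ time algorithm distinguishes the random graph $G(N,1/2)$ from the same graph with a planted clique of size $\lceil N^\alpha\rceil$.

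Hypothesis (H2) is the randomized form of the Almost-Exponential Time Hypothesis [12, Hypothesis 3 and Lemma 4], and it implies (H1). Hypothesis (H3) is the Strongish Planted Clique Hypothesis [13]. We do not assume the Exponential Time Hypothesis itself. Its recent refutation, reported in [12, Section 2.1], does not affect (H1) or (H2).

## 3. APPROXIMABILITY RESULTS

**Theorem 1.** *For every fixed $k\ge2$, a deterministic polynomial time algorithm packs each instance with $\mathrm{OPT}\le k$ into at most $(k+4)\,n^{1-1/k}$ bins.*

**Theorem 2.** *Assume (H1) or (H3). There is a constant $C$ with the following property. Let $k\ge 2$ be a fixed integer, or a polynomial time computable integer function of $n$ with $2\le k\le\log n$. Then no randomized polynomial time algorithm distinguishes between the cases*

*(i) $\mathrm{OPT}\le k$ and $\mathrm{LP}\le (1-n^{-1/k})^{-1}$;*

*(ii) $\mathrm{MAX}<n^{1/k}\log^Cn$, and hence $\mathrm{OPT}>n^{1-1/k}/\log^Cn$.*

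*This holds for regular instances with $m\le 2^{(\log n)^{O(1)}}$. Under (H2) or (H3) one can take $C=7$.*

An algorithm that packs every instance with $\mathrm{OPT}\le k$ into $n^{1-1/k}/\log^Cn$ bins would distinguish the two cases. So Theorem 1 is tight up to a polylogarithmic factor. Under (H2), the same exponent holds with fewer colors.

**Theorem 3.** *Assume (H2), and fix $k\ge2$ and $\delta>0$. No randomized polynomial time algorithm distinguishes $\mathrm{OPT}\le k$ from $\mathrm{MAX}<n^{1/k+\delta}$, even for regular instances with $m\le 2^{(\log n)^{1+\delta}}$.*

**Corollary 4.** *Assume (H1) or (H3). None of the values $\mathrm{OPT}$, $\mathrm{LP}$ and $\mathrm{MAX}$ can be approximated within $n/\log^{C+3}n$ in randomized polynomial time, even for regular instances.*

*Proof.* Take $k=\lfloor\log n/\log\log n\rfloor$ in Theorem 2. For large $n$ we have $\log n\le n^{1/k}\le\log^2n$. In case (i), $\mathrm{OPT}<\log n$, $\mathrm{LP}\le2$, and $\mathrm{MAX}\ge n/2$ by (1). In case (ii), $\mathrm{MAX}<\log^{C+2}n$ and $\mathrm{OPT}\ge\mathrm{LP}>n/\log^{C+2}n$. □

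The ratio $O(n/\log n)$ for $\mathrm{OPT}$ is easy to attain. Split the items into groups of at most $\lceil\log n\rceil$ items, and pack each group optimally by dynamic programming over its subsets. So Corollary 4 is also tight up to a polylogarithmic factor.

## 4. A HEURISTIC FOR THE BPC

For $X\subseteq I$ and $\Gamma\subseteq J$, put $X_\Gamma=\{i\in X:\Gamma\subseteq K_i\}$, and list this set by increasing index. A *run* of $X$ is a set of consecutive members of one of the lists $X_\Gamma$ with $|\Gamma|\le k-1$. The empty set $\Gamma$ is allowed.

**Run heuristic**

1. Put $X:=I$.
2. While $X\ne\emptyset$, find a largest feasible run of $X$, pack it into a new bin, and remove it from $X$.

Each iteration examines at most $(m+1)^{k-1}n^2$ runs, so the time is polynomial for fixed $k$.

*Proof of Theorem 1.* Consider one iteration, and let $\sigma\ge1$ be the size of a largest feasible run of $X$. We prove the following claim by induction on $j=1,\dots,k$:

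$$\text{if }|\Gamma|\le k-j\text{ and }X_\Gamma\text{ fits into }j\text{ bins, then }|X_\Gamma|<j!\,(\sigma+1)^j.\tag{2}$$

If $X_\Gamma$ is feasible, then $|X_\Gamma|\le\sigma$, because $X_\Gamma$ is itself a run. This covers $j=1$.

Now let $j\ge 2$ and let $X_\Gamma$ be infeasible. Denote its set of colors by $J'$, and put $d=|J'|-b>0$. Fix a packing of $X_\Gamma$ into $j$ bins, and let $T$ be the set of colors in $J'$ that are absent from at least one of them. Each bin misses at least $d$ colors of $J'$. Each color of $J'$ is missed by at most $j-1$ bins. Therefore

$$|T|\ge \frac{jd}{j-1}.$$

For $c\in T$, the set $X_{\Gamma\cup\{c\}}$ avoids one of the bins, so it fits into $j-1$ bins. By induction, it has fewer than $F=(j-1)!\,(\sigma+1)^{j-1}$ items.

Suppose that $|X_\Gamma|\ge j!\,(\sigma+1)^j=jF(\sigma+1)$. Then the list $X_\Gamma$ contains $jF$ disjoint runs of size $\sigma+1$. Each color of $T$ occurs in fewer than $F$ of them, so one of these runs has at most $|T|/j$ colors of $T$. This run misses at least $|T|(j-1)/j\ge d$ colors of $J'$ and is feasible. This contradicts the choice of $\sigma$ and proves (2).

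Apply (2) with $j=k$ and $\Gamma=\emptyset$. Since $(k!)^{1/k}\le(k+1)/2$ and $\sigma+1\le2\sigma$, we get $\sigma>|X|^{1/k}/(k+1)$.

Charge $1/\sigma$ to each item packed in this iteration. If the items are numbered in the reverse order of packing, item $i$ is charged less than $(k+1)i^{-1/k}$. The number of bins is the total charge, which is at most

$$(k+1)\sum_{i=1}^n i^{-1/k}\le\frac{k(k+1)}{k-1}\,n^{1-1/k}\le(k+4)\,n^{1-1/k}.\qquad\square$$

## 5. GRAPHS WITH FEW CLIQUES

The *defect* of a nonempty vertex set $U$ is the number of ordered pairs of distinct nonadjacent vertices in $U$, divided by $|U|^2$. A graph is *$(B,\beta)$-sparse* if every set of at least $B$ vertices has defect at least $\beta$.

The first lemma reduces the size of the sets under consideration and almost preserves their defect.

**Lemma 5.** *Let $G=(V,E)$ have $N\ge3$ vertices, and put $L=\ln N$. Let $0<\eta\le1/20$, and let $1\le \kappa\le N$ and $h\ge10L^2/\eta^4$ be integers. Choose $M=\lceil hN/\kappa\rceil$ vertices $v_1,\dots,v_M$ independently and uniformly. Define a graph $G'$ on $\{1,\dots,M\}$ by joining $i\neq j$ when $v_i,v_j$ are equal or adjacent.*

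*(a) If $G$ has a clique with at least $\Lambda\kappa$ vertices, where $\Lambda\ge1$, then $G'$ has a clique with at least $(1-\eta)\Lambda h$ vertices.*

*(b) If every set of $\kappa$ vertices of $G$ has defect at least $\beta$, then $G'$ is $((1-2\eta)h,\ \beta-14\eta)$-sparse.*

*Each conclusion holds with probability at least $1-e^{-L^2}$.*

*Proof.* Put $\lambda=M\kappa/N$, so that $h\le\lambda\le h+1$. The expected number of samples in the given clique is at least $\Lambda h$. So (a) follows from the Chernoff bound, with failure probability at most $e^{-\eta^2h/2}$.

We prove (b). Let $A$ be the symmetric matrix with $A_{xy}=1$ if $x,y$ are distinct and nonadjacent, and $A_{xy}=0$ otherwise. Put $W_{xy}=1-A_{xy}$. Let $\mathcal D$ be the set of probability distributions $\mu$ on $V$ with $\mu_x\le1/\kappa$ for all $x$.

*Step 1. We have $\mu^\top A\mu\ge\beta$ for all $\mu\in\mathcal D$.*

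We use pipage rounding [1]. Take a minimizer with the fewest coordinates strictly between $0$ and $1/\kappa$. There cannot be exactly one such coordinate, because $\kappa$ is an integer. Suppose there are two, $x$ and $y$. The quadratic form is concave in the direction $e_x-e_y$, since $(e_x-e_y)^\top A(e_x-e_y)=-2A_{xy}\le0$. So we can move along this line until one of the two coordinates reaches a bound, without increasing the form. This is a contradiction. Hence the minimizer is uniform on $\kappa$ vertices, and its value is the defect of that set.

*Step 2. A family of test functions.*

Put $d=\lceil L/\eta^2\rceil$. For $\tau=(z_1,\dots,z_d)\in V^d$, define

$$f_\tau(x)=\frac1d\sum_{j=1}^d W_{xz_j}\in[0,1].$$

For every distribution $\omega$ on $V$, some $\tau$ satisfies

$$\|f_\tau-W\omega\|_\infty\le\eta.\tag{3}$$

Indeed, draw the $z_j$ independently from $\omega$. By Hoeffding's inequality, (3) fails with probability at most $2Ne^{-2\eta^2d}<1$.

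Let $\mu_\tau\in\mathcal D$ be uniform on $\kappa$ vertices with the largest values of $f_\tau$, and let $a_\tau$ be the least of these values. Put

$$g_\tau(x)=\max\{f_\tau(x)-a_\tau,0\},\qquad \bar g_\tau=\frac1\kappa\sum_{x\in V}g_\tau(x).$$

Then $\bar g_\tau\le1$ and $\mu_\tau^\top f_\tau=a_\tau+\bar g_\tau$. The sum $\sum_i g_\tau(v_i)$ has independent terms in $[0,1]$ and mean $\lambda\bar g_\tau\le\lambda$. By Bernstein's inequality and a union bound,

$$\sum_{i=1}^M g_\tau(v_i)\le\lambda(\bar g_\tau+\eta)\quad\text{for all }\tau\in V^d,\tag{4}$$

except with probability at most $N^de^{-\eta^2h/3}\le e^{-L^2}$. From now on, assume (4).

*Step 3. The defect in $G'$.*

Let $U$ be a set of at least $(1-2\eta)h$ vertices of $G'$. Let $u$ be the distribution of $v_i$ for a uniformly chosen $i\in U$. The defect of $U$ is $u^\top Au$. Also $\lambda/|U|\le(h+1)/((1-2\eta)h)\le1+3\eta$. So (4) gives, for every $\tau$,

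$$u^\top f_\tau\le a_\tau+(1+3\eta)(\bar g_\tau+\eta)\le\mu_\tau^\top f_\tau+5\eta.$$

Together with (3), this shows that for every distribution $\omega$ some $\mu\in\mathcal D$ satisfies $u^\top W\omega\le\mu^\top W\omega+7\eta$. Equivalently, $\omega^\top A(\mu-u)\le7\eta$.

By the minimax theorem, a single $\mu\in\mathcal D$ satisfies this inequality for all $\omega$. We use it first with $\omega=\mu$ and then with $\omega=u$:

$$\beta\le\mu^\top A\mu\le\mu^\top Au+7\eta=u^\top A\mu+7\eta\le u^\top Au+14\eta.\qquad\square$$

The second lemma is the Kleitman–Winston bound [10], stated for cliques. We include its short proof. An *$r$-clique* is a clique with $r$ vertices.

**Lemma 6.** *Let a graph be $(B,\beta)$-sparse, where $0<\beta<1$. Let $B,r,s,p$ be positive integers with $r\le B/2$ and $(1-\beta)^ps\le1$. Then each set $Z$ of at most $s$ vertices contains at most $(s+1)^p\binom Br$ $r$-cliques.*

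*Proof.* Order the vertices and fix an $r$-clique $Q\subseteq Z$. Start with $U=Z$ and $F=\emptyset$. While $|U|\ge B$, take the first vertex $v\in U$ with at least $\beta|U|$ non-neighbors in $U$. Such a vertex exists by sparsity. Delete $v$ from $U$. If $v\in Q$, also add $v$ to $F$ and delete all its non-neighbors from $U$.

Throughout, $F\subseteq Q\subseteq F\cup U$. Each addition to $F$ multiplies $|U|$ by at most $1-\beta$. Since $B\ge2$, there are at most $p$ additions.

The final set $F$ determines the whole process, because an examined vertex belongs to $Q$ exactly when it belongs to $F$. There are at most $(s+1)^p$ choices for $F$. Given $F$, the set $Q\setminus F$ lies in a known set of fewer than $B$ vertices. This leaves at most $\binom{B}{r-|F|}\le\binom Br$ choices. □

## 6. REGULAR INSTANCES

Let $G$ be a graph with $M$ vertices. Let $B'>B$ and $k\ge2$ be positive integers, let $0<\beta<1$ be rational, and let $n$ be a power of two. Define four parameters:

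- $q$ is the least power of two with $q\ge2B'(100n)^{1/k}$;
- $s=\lceil q\ln(100kMn)\rceil$;
- $p$ is the least integer with $(1-\beta)^ps\le1$;
- $r$ is the least integer with $(B'/B)^r>kq(s+1)^p$.

Note that $q\le40B'n^{1/k}$.

**Proposition 7.** *Suppose that $q\le n$ and $r\le B/2$. There is a randomized algorithm with running time $(knM^r)^{O(1)}$ that either correctly reports that $G$ has no $B'$-clique, or outputs a regular instance with $n$ items and at most $knM^r$ colors. In the latter case:*

*(a) if $G$ has a $B'$-clique, then $\mathrm{LP}\le(1-n^{-1/k})^{-1}$, and $\mathrm{OPT}\le k$ with probability at least $0.99$;*

*(b) if $G$ is $(B,\beta)$-sparse, then $\mathrm{MAX}<s$ with probability at least $0.99$.*

*Proof.* List the family $\mathcal Q$ of all $r$-cliques of $G$, and put $t=\binom{B'}r$. If $|\mathcal Q|<t$, report that there is no $B'$-clique. Otherwise build the following instance.

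*Items.* The items are the pairs $(a,y)$, where $a\in\{1,\dots,n/q\}$ is a row and $y\in\mathbb Z_q$.

*Random choices.* For each $j\in\{1,\dots,k\}$ and each row $a$, choose independently:

- a uniform value $\varphi_j(v,a)\in\mathbb Z_q$ for each vertex $v$;
- a uniform cyclic interval $D_j(a)\subseteq\mathbb Z_q$ of length $r$.

For $Q\in\mathcal Q$, take the set $\{\varphi_j(v,a):v\in Q\}$ and add elements of $D_j(a)$ until it has exactly $r$ elements. Call the result $R_j(Q,a)$.

*Colors.* The colors are the triples $(j,Q,z)$ with $1\le j\le k$, $Q\in\mathcal Q$ and $z\in\mathbb Z_q$. Item $(a,y)$ has color $(j,Q,z)$ if and only if

$$y-z\in R_j(Q,a).$$

*Capacity.* We have $m=kq|\mathcal Q|$, and we put $b=m-t$. Thus a set is feasible exactly when at least $t$ colors are absent from it.

Every color belongs to $rn/q$ items, and every item has $kr|\mathcal Q|=rm/q$ colors. So the instance is regular. Since $r\le q/2$ and $t\le m/2$, each item fits into a bin.

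*Proof of (a).* Let $H$ be a $B'$-clique. For each $j$, put

$$X_j=\big\{(a,y):\ y\in D_j(a)\ \text{ or }\ y=\varphi_j(v,a)\text{ for some }v\in H\big\}.$$

The $t$ colors $(j,Q,0)$ with $Q\subseteq H$ occur only in $X_j$. Hence $I\setminus X_j$ is feasible.

A fixed item belongs to $X_j$ with probability at most $(B'+r)/q\le2B'/q$, and these events are independent for different $j$. The probability that some item belongs to all the sets $X_j$ is therefore at most

$$n\,(2B'/q)^k\le0.01.$$

If no item does, the $k$ feasible sets $I\setminus X_j$ cover $I$.

For each $z\in\mathbb Z_q$, the set $\{(a,y):(a,y-z)\notin X_1\}$ is also feasible, since it misses the colors $(1,Q,z)$ with $Q\subseteq H$. Each item belongs to at least $q-2B'$ of these $q$ sets. Giving each of them weight $1/(q-2B')$, we obtain

$$\mathrm{LP}\le \frac{q}{q-2B'}\le(1-n^{-1/k})^{-1}.$$

*Proof of (b).* Say that a vertex $v$ *$j$-avoids* a set $S\subseteq I$ if $(a,\varphi_j(v,a))\notin S$ for every row $a$. Let $|S|=s$, and let $S$ have $s_a$ items in row $a$. Then $v$ $j$-avoids $S$ with probability

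$$\prod_a(1-s_a/q)\le e^{-s/q}\le\frac1{100kMn},$$

independently for different vertices. The probability that, for some $j$, some set of $s$ items is $j$-avoided by $s$ vertices is at most

$$k\,n^sM^s(100kMn)^{-s}\le0.01.$$

Assume that this does not happen.

Let $S$ be any set of $s$ items, and fix $j$ and $z$. If color $(j,Q,z)$ is absent from $S$, then every vertex of $Q$ $j$-avoids the set $\{(a,y-z):(a,y)\in S\}$. This set has $s$ items, so fewer than $s$ vertices $j$-avoid it. By Lemma 6, there are at most $(s+1)^p\binom Br$ such cliques $Q$. Summing over $j$ and $z$, the number of colors absent from $S$ is at most

$$kq(s+1)^p\binom Br<\Big(\frac{B'}B\Big)^r\binom Br\le\binom{B'}r=t.$$

So $S$ is infeasible. Subsets of feasible sets are feasible, and hence $\mathrm{MAX}<s$. □

## 7. PROOFS OF THE LOWER BOUNDS

The *density* of a set of $\kappa\ge2$ vertices is the number of its edges divided by $\binom\kappa2$. In the *near-clique problem* with constant $\varepsilon\in(0,1)$, we are given a graph $G$ and an integer $\kappa\ge2$. We must distinguish the positive case, where $G$ has a $\kappa$-clique, from the negative case, where every set of $\kappa$ vertices has density at most $1-\varepsilon$.

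We use two published reductions.

**Theorem 8** (Braverman, Ko, Rubinstein and Weinstein [3]). *For some constant $\varepsilon>0$, 3SAT with $\nu$ clauses reduces to the near-clique problem in deterministic time $2^{\nu^{1/2+o(1)}}$.*

**Theorem 9** (Dinur [5]; Manurangsi [12, Theorems 6 and 7]). *There is a constant $c\in(0,1)$ with the following property. A 3SAT formula with $\nu$ clauses can be transformed in polynomial time into an equisatisfiable formula with $\nu_0\le\nu^{1+o(1)}$ variables. For every integer $\ell\in[\nu_0^{3/4}/c,\ \nu_0/2]$, one can then construct a graph with $N=2^\ell\binom{\nu_0}\ell$ vertices in time polynomial in $N$ and $\nu$. If the formula is satisfiable, the graph has a clique of size $\binom{\nu_0}\ell$. Otherwise every set of $\binom{\nu_0}\ell$ vertices has density at most $2^{-c\ell^4/\nu_0^3}$.*

In both proofs below, inputs of bounded size are solved by enumeration. The error probability of the assumed algorithm is first reduced to $0.01$ by repetition.

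*Proof of Theorem 2.* Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $C>3/\delta$. Suppose that a randomized polynomial time algorithm distinguishes (i) from (ii). We show that the near-clique problem on $N$ vertices can then be solved in randomized time

$$\exp\big(O(L^{1+2\delta})\big),\qquad L=\ln N.\tag{5}$$

In the negative case, every set of $\kappa$ vertices has defect at least $\varepsilon(\kappa-1)/\kappa\ge\varepsilon/2$. Apply Lemma 5 with $\eta=\varepsilon/60$, $h=\lceil10L^2/\eta^4\rceil$ and $\Lambda=1$, where we may assume that $\varepsilon$ is rational. Put

$$B=\lceil(1-2\eta)h\rceil,\qquad B'=\lfloor(1-\eta)h\rfloor,\qquad\beta=\varepsilon/4.$$

For large $N$ we have $B'/B\ge1+\eta$. With probability $1-o(1)$, the graph $G'$ has a $B'$-clique in the positive case and is $(B,\beta)$-sparse in the negative case. It has $M\le hN$ vertices, so $\ln M=O(L)$.

Apply Proposition 7 to $G'$ with $n=2^{\lceil L^\delta\rceil}$. The parameters satisfy

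$$q=O(L^2n^{1/k}),\qquad s=O(L^3n^{1/k}),\qquad p=O(\log n),\qquad r=O(\log^2n)=O(L^{2\delta}).$$

For large $N$, we get $q\le n$ because $k\ge2$, and $r\le B/2$ because $B=\Theta(L^2)$. Since $L\le(\log n)^{1/\delta}$, we also have $s\le n^{1/k}\log^Cn$.

If the proposition reports that there is no $B'$-clique, answer negatively. Otherwise run the assumed algorithm on the resulting regular instance. With probability at least $0.99-o(1)$, this instance satisfies (i) in the positive case and (ii) in the negative case. Moreover,

$$\log m=O(rL)=O(L^{1+2\delta})=(\log n)^{O(1)}.$$

This proves the time bound (5).

It remains to compare (5) with the hypotheses.

- Under (H1), choose $\delta<\min\{\gamma,1/2\}$. Theorem 8 gives $L\le\nu^{1/2+o(1)}$. So (5) solves 3SAT in time $2^{\nu^{1/2+\delta+o(1)}}$, a contradiction.
- Under (H2), the same argument applies with $\delta=0.45$, which permits $C=7$.
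- Under (H3), take $\delta=0.45$, $C=7$, $\varepsilon=1/3$ and $\kappa=\lceil N^\alpha\rceil$. The probability that $G(N,1/2)$ has $\kappa$ vertices of density greater than $2/3$ is at most $N^\kappa e^{-\Omega(\kappa^2)}=o(1)$. So (5) detects the planted clique in time $N^{o(\log N)}$, a contradiction. □

*Proof of Theorem 3.* Fix $\xi\in(0,1/20)$ with $1/(1-15\xi)\le1+\delta$. Apply Theorem 9 with $\ell=\lceil\nu_0^{1-4\xi}\rceil$, so that $L=\ln N=O(\nu_0^{1-4\xi}\log\nu_0)$. Put

$$\kappa_0=\binom{\nu_0}\ell,\qquad\Lambda=2^{\lfloor c\,\nu_0^{1-16\xi}/4\rfloor},\qquad\kappa=\lfloor\kappa_0/\Lambda\rfloor.$$

Then $\kappa_0\ge2^\ell\ge\Lambda^4$, and $\kappa\ge\kappa_0/(2\Lambda)$.

If the formula is satisfiable, the graph has a clique with $\kappa_0\ge\Lambda\kappa$ vertices. If it is not, every set of $\kappa_0$ vertices has density at most $\Lambda^{-4}$. Any set of $\kappa$ vertices lies in such a set. It therefore contains at most $\Lambda^{-4}\kappa_0^2\le4\Lambda^{-2}\kappa^2$ ordered adjacent pairs. For large $\nu_0$, its defect is at least

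$$1-1/\kappa-4\Lambda^{-2}\ge1-1/\Lambda.$$

Apply Lemma 5 with $\eta=1/\Lambda$ and $h=\lceil10L^2\Lambda^4\rceil$. Put

$$B=h,\qquad B'=\lfloor\Lambda h/2\rfloor,\qquad\beta=1-15/\Lambda.$$

With probability $1-o(1)$, the graph $G'$ has a $B'$-clique in the satisfiable case and is $(B,\beta)$-sparse in the other case. Again $\ln M=O(L)$.

Now apply Proposition 7 with $n=2^{\lceil\nu_0^{1-15\xi}\rceil}$. We have $B'=n^{o(1)}$, so $q\le s\le n^{1/k+o(1)}$. Since $\log n/\log\Lambda=O(\nu_0^{\xi})$, we get $p=O(\nu_0^{\xi})$ and $r=O(\nu_0^{2\xi})$. Thus $q\le n$, $r\le B/2$ and $s\le n^{1/k+\delta}$ for large $\nu_0$. Finally,

$$\log m=O(rL)=O(\nu_0^{1-2\xi}\log\nu_0),$$

which is at most $\nu_0\le(\log n)^{1+\delta}$ for large $\nu_0$.

A polynomial time algorithm for the stated gap would therefore solve 3SAT in randomized time $2^{O(\nu^{1-\xi})}$. This contradicts (H2). □

## 8. CONCLUSIONS

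For every constant optimum $k\ge2$, the BPC problem can be packed into $O(n^{1-1/k})$ bins in polynomial time. Under (H1) or (H3), this is best possible up to a polylogarithmic factor. The lower bound holds on regular instances, the class proposed in [11] as a source of difficult examples. Under the same assumptions, the column generation bound of a general instance is as hard to approximate as the optimum, up to a polylogarithmic factor.

Several questions remain. Our hypotheses are stronger than $P\ne NP$, and our hard instances have superpolynomially many colors. Is it NP-hard to distinguish two bins from $n^{1/2-\varepsilon}$ bins? In our instances $b$ is close to $m$, so the lower bounds do not apply to algorithms that may enlarge the bins by a factor $1+\varepsilon$. It would be interesting to find the threshold in that setting. Finally, the run heuristic enumerates about $m^{k-1}$ sets of colors. We do not know whether its guarantee can be achieved in time $f(k)(nm)^{O(1)}$.
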